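# Streaming Power Iteration Learns Curvature: Implicit Preconditioning in Zeroth-Order Spectral Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order (ZO) optimizer ZO-MOPI uses one warm-started power step per iteration in place of a truncated SVD of its momentum. We ask what the cached basis follows once it also moves the weights that generate the momentum. On wide matrix least-squares problems, it follows the gradient minus a multiple of the Hessian. We derive the exact scaling limit of the closed loop. The basis performs a Langevin diffusion on a Grassmannian, and its potential penalizes curvature in proportion to the learning rate. A cyclic scalar learning rate therefore sends large steps to flat directions and small steps to sharp ones. Let $c_1\le\dots\le c_r$ be the curvatures and $k$ the spectral rank. With suitable momentum and enough probes per step, the total query count is governed by $c_k/c_1$, up to logarithms, and we prove a matching lower bound. For $k=1$ the dependence on the condition number $c_r/c_1$ is polylogarithmic. With the exact SVD, the dependence is at least linear for every rank, momentum and schedule. All results concern the limit in which the width grows with $r$ fixed.

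## 1 Introduction

ZO methods train a model from function values alone, which avoids the memory cost of backpropagation. They are very sensitive to ill-conditioning. A gradient estimate puts equal noise in every direction, so the sharp directions limit the step size and the flat directions converge slowly.

Chen and Ma (2026) proposed ZO-MOPI, which keeps a momentum $M_t\in\mathbb R^{r\times n}$ with $r\ll n$ and updates along $k<r$ directions found by streaming power iteration (SPI). They view SPI as an approximation to the top-$k$ singular subspace of $M_t$ and bound its error under a spectral gap. But with a bounded number of probes per step, all ratios of singular values of $M_t$ tend to one as $n$ grows. The cached basis then moves slowly, and for many steps it decides which rows of the weight matrix receive noise. That noise returns to the momentum through the Hessian.

This suggests a question: **what does SPI learn from the echo of its own updates?** We show that it learns to avoid directions that are too sharp for the current learning rate. Sweeping the learning rate then removes the largest $r-k$ curvatures from the condition number. No Hessian estimate, extra query or extra state is needed. The effect disappears if SPI is replaced by the SVD that it was meant to approximate.

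| Method | Function evaluations divided by $n$ | Source |
|---|---|---|
| Random gradient method | at most $c_r/c_1$ | Yue et al. (2023) |
| Accelerated ZO heavy ball | at most $\sqrt{c_r/c_1}$ | Yue et al. (2023) |
| Exact partial or full orthogonalization | at least $c_r/c_1$ | Theorem 5.1 |
| **ZO-MOPI, swept learning rate** | $c_k/c_1$ | Theorems 4.3, 5.2 |

*Table 1. Logarithms and polynomial factors in $r$ are omitted. The first two rows are non-asymptotic. The last two hold in the limits specified below.*

## 2 Related Work

**Curvature in ZO optimization.** Yue et al. (2023) sharpened the bounds of Nesterov and Spokoiny (2017) on quadratics to those in Table 1. Song et al. (2026) determined the mean-square stability thresholds of ZO methods with momentum and showed that the Hessian trace governs them. Methods that overcome ill-conditioning usually maintain an explicit metric (Hansen and Ostermeier, 2001; Leventhal and Lewis, 2011; Stich et al., 2016). On our objectives such a metric would be cheap to measure. Our results therefore describe what an existing optimizer does unaided, rather than the oracle complexity of the class.

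**Spectral optimization methods.** ZO-Muon (Lang et al., 2026) orthogonalizes ZO estimates fully. Warm-started power steps appear in PowerSGD (Vogels et al., 2019), Dion (Ahn et al., 2025) and Spectra (Huang et al., 2026) as a way to track dominant subspaces. Li et al. (2026) show how momentum makes those subspaces reliable. With exact gradients, Ma et al. (2026) obtain condition-number-free rates for simplified Muon on matrix factorization. There the gain comes from orthogonalization itself, which gives no such gain in our setting.

**Scaling limits and step-size adaptation.** Diffusion limits of Oja's iteration are known for data that the iteration does not influence (Li et al., 2017; Liu and Liu, 2023). Ben Arous et al. (2022) and Paquette et al. (2026) derive high-dimensional limits of stochastic optimizers. The product of a new gradient with the previous update is a hypergradient, which Baydin et al. (2018) and Moskovitz et al. (2019) use deliberately to learn step sizes and preconditioners. We find that SPI already contains this signal. Oymak (2021) obtains logarithmic dependence on the condition number from cyclic steps, for exact gradients and bimodal spectra.

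## 3 Preliminaries

**Objective and notation.** Let
$$f(X)=\tfrac12\operatorname{tr}(X^\top CX),\qquad X\in\mathbb R^{r\times n},$$
where $C\succ0$ has eigenvalues $c_1\le\dots\le c_r$. After translating the minimizer to zero, this is the least-squares loss of a linear layer with $n$ outputs, restricted to a fixed search subspace. We do not resample that subspace. Put
$$R=XX^\top,\qquad \gamma^2=\|\nabla f\|_F^2=\operatorname{tr}(C^2R),\qquad \rho=CRC/\gamma^2 .$$
Thus $\rho\succeq0$ is the Gram matrix of the gradient, normalized to trace one, and $f=\frac12\operatorname{tr}(CR)$.

**ZO-MOPI.** Fix $1\le k<r$, a momentum $\beta\in(0,1)$ and a number $N$ of probes per step. Central differences are exact for $f$. With $G_t=CX_{t-1}$ and independent standard Gaussian matrices $B_t^i$, the algorithm is
$$Z_t=\sum_{i=1}^N\langle G_t,B^i_t\rangle B^i_t,\qquad M_t=\beta M_{t-1}+Z_t,\qquad V_t=\operatorname{QR}(M_t^\top M_tV_{t-1}),$$
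$$O_t=\operatorname{NormalizeColumns}(M_tV_t)\,V_t^\top,\qquad X_t=X_{t-1}-\eta_tO_t .$$
Our $M_t$ is a constant multiple of the momentum of Chen and Ma, which does not affect $O_t$. We take $M_0=0$, a uniformly random orthonormal $V_0\in\mathbb R^{n\times k}$, and deterministic $X_0$ with $X_0X_0^\top\to R(0)\ne0$. The *exact variant* uses $O_t=\operatorname{msign}_k(M_t)$, the truncated SVD with its $k$ singular values set to one.

**Learning rate and time.** We measure time by $\theta=Nt/n$, so reaching time $\theta$ costs $2n\theta$ function evaluations whatever $N$ is. We scale the learning rate by the size of the momentum:
$$\eta_t=(1-\beta)\,\omega(Nt/n)\,\frac{\|M_t\|_F}{n\sqrt r}.\tag{1}$$
A *schedule* is any bounded, $\frac12$-Hölder function $\omega\ge0$ of locally bounded variation.

**Bingham distribution.** Let $\mathrm{Gr}$ be the manifold of rank-$k$ orthogonal projectors on $\mathbb R^r$, with metric $\frac12\|dP\|_F^2$, gradient $\nabla$ and Laplacian $\Delta$. For symmetric $\Psi$ and a concentration $\kappa>0$, the matrix Bingham distribution has density proportional to $e^{\kappa\operatorname{tr}(P\Psi)}$ (Chikuse, 2003). Its mean is denoted $\Pi_\kappa(\Psi)$.

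## 4 Method

Let $P_t$ be the projector onto the range of $M_tV_{t-1}$. To leading order, step $t$ moves only the rows selected by $P_t$. We first identify the motion of $P_t$ and then choose a schedule that exploits it.

**What the cached basis follows.** Let $\chi_t$ be independent $\chi^2_N$ variables, and take the stationary solutions of
$$m_t=\beta m_{t-1}+\chi_t,\quad s_t=\beta^2s_{t-1}+\chi_t,\quad w_t=\beta w_{t-1}+s_t,\quad v_t=\beta^2v_{t-1}+\chi_tw_{t-1}.$$
Define constants depending only on $(\beta,N)$:
$$a=\mathbb E\frac{s_1}{\beta^2s_0}+2\sum_{j\ge0}\beta^{2j}\,\mathbb E\frac{s_0}{s_j},\qquad b=\mathbb E\frac{m_1m_0}{\beta s_0}-1,\qquad \tilde b=(1-\beta)\,\mathbb E\frac{v_1}{\beta s_0}.$$
Here $b>0$, because $m_1\ge\beta m_0$ and $\mathbb E[m_0^2/s_0]\ge(\mathbb Em_0)^2/\mathbb Es_0>1$. Set $\kappa=b/a$ and $\zeta=\tilde b/b$, and let
$$\mathcal B_\omega(R,P)=-\omega(PCR+RCP)+\omega^2\gamma^2P .$$

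**Theorem 4.1 (Wide limit).** *Fix $C,k,\beta,N$ and a schedule. As $n\to\infty$, the process $(R_t,P_t)$ at $t=\lfloor n\theta/N\rfloor+1$ converges in law, on bounded time intervals, to the diffusion with generator*
$$\mathcal L\phi=\partial_R\phi\,[\mathcal B_\omega(R,P)]+\frac a{2N}\Big(\Delta\phi+\kappa\big\langle\nabla\operatorname{tr}(P\Psi),\nabla\phi\big\rangle\Big),\qquad \Psi=\rho-\zeta\omega C,\tag{2}$$
*started from $R(0)$ and a uniformly distributed $P(0)$.*

The proof is in Appendix A.

**Why the Hessian appears.** The range of $P_t$ is the image of the range of $P_{t-1}$ under
$$M_tM_{t-1}^\top=\beta M_{t-1}M_{t-1}^\top+Z_tM_{t-1}^\top.$$
The first term is close to a large multiple of the identity, so the basis moves slowly. The second correlates the new gradient with the old momentum. The last update changed the gradient by a negative multiple of $CP_{t-1}M_{t-1}$, so this correlation contains a negative multiple of $CP_{t-1}$. Freezing the weights amounts to setting $\omega=0$ and removes this term.

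**Two regimes in which the basis equilibrates.** For fixed $\Psi$, the motion of $P$ in (2) has the Bingham distribution as its equilibrium. It reaches equilibrium quickly at both ends of the momentum range.

**Lemma 4.2.** *As $N/(1-\beta)\to\infty$,*
$$a\sim\frac{1+\beta^2}{\beta^2(1-\beta^2)},\qquad \kappa\sim\frac{N\beta(1+\beta)^2}{1+\beta^2},\qquad \zeta\sim\frac1{(1+\beta)^2}.$$
*Consider either of the following limits.*

- *Light momentum: $\beta\to0$ with $N=\lceil\kappa_0/\beta\rceil$, so that $(\kappa,\zeta)\to(\kappa_0,1)$.*
- *Heavy momentum: $\beta\to1$ with $N$ fixed, so that $(\kappa,\zeta)\to(2N,\frac14)$.*

*Then the component $R$ of (2) converges in probability, uniformly on bounded intervals, to the solution of*
$$R'=\mathcal B_\omega\big(R,\Pi_\kappa(\rho-\zeta\omega C)\big)\tag{3}$$
*with the limiting values of $\kappa$ and $\zeta$.*

Along (2), $f'=-\omega\gamma^2\operatorname{tr}[P(\rho-\frac12\omega C)]$. For large $N$ and $\beta=\sqrt2-1$, the function that SPI ascends is therefore proportional to the rate of decrease of the loss.

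**Sweeping the learning rate.** Under (3), a direction is preferred when its share of the squared gradient, less $\zeta\omega$ times its curvature, is among the $k$ largest. We offer every scale of step size and let SPI allocate them:
$$\omega(\theta)=\Omega\exp\!\Big(-L\,\big[2\operatorname{dist}(\theta/T_0,\mathbb Z)\big]^{\alpha}\Big).\tag{4}$$
This schedule has period $T_0$ and ranges over $[\Omega e^{-L},\Omega]$.

### 4.1 Convergence

**Theorem 4.3.** *Fix $C$, $k<r$ and $\varepsilon\in(0,1)$, and choose one of the following settings.*

*(a) Light momentum, with $R(0)$ arbitrary. Take $c_*\in[c_k,c_r]$, $\kappa_0\ge48r^3c_r/c_*$ and*
$$\alpha=1,\quad\Omega=\frac1{16r^2c_*},\quad L=\log\frac{2c_r}{c_*},\quad \theta_\varepsilon=\frac{128r^4}{k}\,\frac{c_*}{c_1}\,L\Big(L+\log\frac2\varepsilon\Big).$$

*(b) Heavy momentum, with $R(0)$ commuting with $C$. Take $N$ at least a threshold $N_0(C,k)$ and*
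$$\alpha=\tfrac12,\quad\Omega=\frac1{32r^4c_k},\quad L=2\log\frac{64r^2c_r}{c_k},\quad \theta_\varepsilon=264r^6\,\frac{c_k}{c_1}\,L^2\Big(L+\log\frac2\varepsilon\Big).$$

*For every sufficiently short period $T_0$, ZO-MOPI with schedule (4) satisfies*
$$\lim_{\beta}\ \liminf_{n\to\infty}\ \mathbb P\big(f(X_{\lfloor n\theta_\varepsilon/N\rfloor})\le\varepsilon f(X_0)\big)=1,$$
*where the outer limit is the corresponding limit in Lemma 4.2. The run uses at most $2n\theta_\varepsilon$ function evaluations.*

For $k=1$ and $c_*=c_1$, part (a) gives
$$O\!\Big(r^4\,n\,\log\frac{2c_r}{c_1}\,\log\frac{2c_r}{c_1\varepsilon}\Big)$$
evaluations, for every spectrum and every initial point. The hypothesis of (b) holds, for example, when the initial error has independent $\mathcal N(0,1/n)$ entries. The proof is in Appendix B.

## 5 Lower Bounds

We take $R(0)=C^{-1}$, which puts equal loss in each eigendirection. Both parts of Theorem 4.3 apply to this initial point. The proofs are in Appendix C.

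**The exact SVD loses the gain.**

**Theorem 5.1.** *For the exact variant with any $1\le k\le r$, $\beta\in(0,1)$, $N$ and schedule, $R_{\lfloor n\theta/N\rfloor}$ converges in probability, uniformly on bounded intervals, to the solution of*
$$R'=-q\omega(CR+RC)+d\,\omega^2\gamma^2I,\tag{5}$$
*where $q=k/r$ and $d\ge q^2$ is a constant. If $R(0)=C^{-1}$, then*
$$f(\theta)\ge r^{-1}f(0)\exp(-4\theta c_1/c_r).$$

**The dependence on rank and concentration is sharp.**

**Theorem 5.2.** *In either regime of Lemma 4.2, suppose that the limiting $\kappa$ is at least $r$, and put $\bar c=\max\{c_k,c_r/\kappa\}$. For every schedule, the solution of (3) from $R(0)=C^{-1}$ satisfies*
$$f(\theta)\ge r^{-1}f(0)\exp(-36k\theta c_1/\bar c).$$

For light momentum and $\kappa\ge48r^3$, the best query count over schedules is thus
$$n\,\max\Big\{\frac{c_k}{c_1},\ \frac{c_r}{\kappa c_1}\Big\},$$
up to logarithms and polynomial factors in $r$. Since $\kappa\sim N\beta$, more probes per step reduce the *total* query count until the rank becomes the bottleneck.

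## 6 Conclusion

Inside a ZO optimizer, SPI accumulates curvature information that the SVD of the current momentum does not use. The learning rate sets the strength of this signal, and a cyclic schedule turns it into preconditioning.

The results have clear limits. We treat a noiseless quadratic with Hessian $C\otimes I_n$, a fixed search subspace, and learning rates of the form (1). Theorem 4.1 holds for every $\beta\in(0,1)$, but the query bounds for SPI take $\beta$ to an endpoint after $n\to\infty$. We give no rates for these limits and have not optimized the powers of $r$. We ran no experiments and do not claim that this mechanism explains the fine-tuning speedups reported by Chen and Ma.

## References

- Ahn, K., et al. (2025). Dion: Distributed orthonormalized updates. arXiv:2504.05295.
- Baydin, A. G., et al. (2018). Online learning rate adaptation with hypergradient descent. *ICLR*.
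- Ben Arous, G., Gheissari, R., Jagannath, A. (2022). High-dimensional limit theorems for SGD. *NeurIPS*.
- Chen, J., Ma, Z. (2026). Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034.
- Chikuse, Y. (2003). *Statistics on Special Manifolds*. Springer.
- Ethier, S., Kurtz, T. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Hansen, N., Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* 9.
- Huang, Z., et al. (2026). Spectra: Rethinking optimizers for LLMs under spectral anisotropy. arXiv:2602.11185.
- Khasminskii, R. (1968). On the principle of averaging the Itô stochastic differential equations. *Kybernetika* 4.
- Lang, Y., et al. (2026). Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155.
- Leventhal, D., Lewis, A. (2011). Randomized Hessian estimation and directional search. *Optimization* 60.
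- Li, C. J., Wang, M., Liu, H., Zhang, T. (2017). Diffusion approximations for online principal component estimation and global convergence. *NeurIPS*.
- Li, X., Zhang, Z., Liu, W., Bao, H. (2026). Denoise first, orthogonalize later. arXiv:2606.03899.
- Liu, J.-G., Liu, Z. (2023). Diffusion approximations of Oja's online principal component analysis. arXiv:2301.01339.
- Ma, J., Huang, Y., Chi, Y., Chen, Y. (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- Moskovitz, T., et al. (2019). First-order preconditioning via hypergradient descent. arXiv:1910.08461.
- Nesterov, Y., Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
- Oymak, S. (2021). Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.* 28.
- Paquette, E., et al. (2026). Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
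- Sanders, J., Verhulst, F., Murdock, J. (2007). *Averaging Methods in Nonlinear Dynamical Systems*. Springer.
- Song, M., et al. (2026). Zeroth-order optimization at the edge of stability. arXiv:2604.14669.
- Stich, S., Müller, C., Gärtner, B. (2016). Variable metric random pursuit. *Math. Program.* 156.
- Vogels, T., Karimireddy, S. P., Jaggi, M. (2019). PowerSGD. *NeurIPS*.
- Yue, P., Yang, L., Fang, C., Lin, Z. (2023). Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

## Appendix A. Analysis of the Wide Limit

Fix a horizon $\theta\le T$. Write $Y=O_*(n^x)$ if every $L^p$ norm of $Y$ is $O(n^{x+\epsilon})$ for every $\epsilon>0$, uniformly over the steps considered. Write $\approx$ for equality up to $O_*(n^{-1/2})$. Let $\ell=2\lceil\log^2n\rceil$, so that $\beta^{\ell/2}$ is smaller than every power of $n$. Events with probability smaller than every power of $n$ are absorbed into additive errors.

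### Proof of Theorem 4.1

**Step 0: localization.** Along $R'=\mathcal B_\omega(R,P)$, the quantity $|(\log\operatorname{tr}R)'|$ has a deterministic bound. Hence $\operatorname{tr}R$ stays in a compact interval of $(0,\infty)$. Multiply the schedule by a smooth cutoff of $\operatorname{tr}R_{t-1}$ that is compactly supported in $(0,\infty)$ and equals one near this interval. Also cap $\eta_t$ at $n^{-1/4}$. Since $\|O_t\|_F=\sqrt k$, the norms $\|X_t\|_F$ and $\gamma_t=\|G_t\|_F$ are now bounded above and away from zero for large $n$.

It suffices to treat this modified process. Its limit never meets the cutoff, and Step 1 shows that the cap is inactive with overwhelming probability. Let $h_t$ be $1-\beta$ times the modified schedule at step $t$.

Splitting each probe along $G_t$ and its orthogonal complement gives the representation
$$Z_t=\chi_tG_t+\gamma_t\sqrt{\chi_t}\,\big(W_t-\langle W_t,G_t\rangle G_t/\gamma_t^2\big),\tag{6}$$
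where the $\chi_t\sim\chi_N^2$ and the standard Gaussian matrices $W_t$ are all independent. Let $\mathcal F_t$ be generated by $V_0$ and these variables up to time $t$. Let $\mathcal F_t^+$ also contain the entire sequence $\chi$. In this proof $m,s,w,v$ start from zero. After $\ell/2$ steps they differ negligibly from their stationary versions.

**Step 1: sizes.** Put $\sigma_t=\beta^2\sigma_{t-1}+\gamma_t^2\chi_t$ with $\sigma_0=0$, and
$$K_t=X_tM_t^\top,\qquad S_t=M_tM_t^\top-n\sigma_tI,\qquad Y_t=M_tM_{t-1}^\top-\beta n\sigma_{t-1}I.$$
Then
$$\begin{aligned}K_t&=\beta K_{t-1}+X_{t-1}Z_t^\top+(X_t-X_{t-1})M_t^\top,\\ S_t&=\beta^2S_{t-1}+\beta(Z_tM_{t-1}^\top+M_{t-1}Z_t^\top)+(Z_tZ_t^\top-n\gamma_t^2\chi_tI),\\ Y_t&=\beta S_{t-1}+Z_tM_{t-1}^\top .\end{aligned}\tag{7}$$
By (6) and (1), $\|M_t\|_F=O_*(\sqrt n)$ and $\|X_t-X_{t-1}\|_F=O_*(n^{-1/2})$. Gaussian moment bounds in (7) then give $K_t=O_*(1)$ and $S_t,Y_t=O_*(\sqrt n)$.

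For $t\ge\ell$ we have $1/s_t=O_*(1)$, since $s_t\ge\beta^{2j}(\chi_t+\dots+\chi_{t-j})$ for each fixed $j$. The same holds for $1/\sigma_t$. Thus all singular values of $M_t/\sqrt{n\sigma_t}$ are $\approx1$.

Let $U$ be an orthonormal basis of the range of $P_t$. Then $V_t=M_t^\top UA$ for a $k\times k$ matrix $A$, and $V_t^\top V_t=I$ forces the singular values of $\sqrt{n\sigma_t}\,A$ to be $\approx1$. The diagonal matrix $D$ of column norms of $M_tV_t$ satisfies $D/\sqrt{n\sigma_t}\approx I$. Since $O_t=M_tM_t^\top UAD^{-1}A^\top U^\top M_t$,
$$X_t-X_{t-1}=-\frac{h_t}n\big(P_t+O_*(n^{-1/2})\big)M_t+O_*(n^{-2}).\tag{8}$$
With $K_t'=X_{t-1}M_t^\top=O_*(1)$, it follows that
$$n(R_t-R_{t-1})\approx-h_t(P_tK_t'^\top+K_t'P_t)+h_t^2\sigma_tP_t=O_*(1).\tag{9}$$
The range of $P_t$ is the image of the range of $P_{t-1}$ under $I+\xi_t$, where $\xi_t=Y_t/(\beta n\sigma_{t-1})=O_*(n^{-1/2})$.

Now fix $t_0\ge3\ell$ and $t=t_0+\ell$. Let $X,R,P,\gamma,\rho$ and $h=(1-\beta)\omega$ denote values at $t_0$, and put $G=CX$. For $t_0<u\le t$, the estimates above give $P_u\approx P$, $h_u\approx h$ and
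$$R_u=R+O_*(n^{-1}),\quad \sigma_u=\gamma^2s_u+O_*(n^{-1}),\quad \xi_u=\frac{Y_u}{\beta n\gamma^2s_{u-1}}+O_*(n^{-3/2}).\tag{10}$$
Write $\mathbb E^+$ and $\mathbb E_0$ for expectation given $\mathcal F^+_{t_0}$ and $\mathcal F_{t_0}$, respectively.

**Step 2: first moments.** Given $\mathcal F_{u-1}^+$, (6) yields the following conditional means:

- $X_{u-1}Z_u^\top$ has mean $\chi_uR_{u-1}C$;
- $Z_uM_{u-1}^\top$ has mean $\chi_uCK_{u-1}$;
- $Z_uZ_u^\top-n\gamma_u^2\chi_uI$ has mean $(\chi_u^2-\chi_u)G_uG_u^\top$.

By (8), $(X_u-X_{u-1})M_u^\top\approx-h\gamma^2s_uP$. The first recursion in (7) therefore gives, for $u\ge t_0+\ell/2$,
$$\mathbb E^+K_u\approx m_uRC-h\gamma^2w_uP.$$
Insert this into the second recursion over the second half of the window. Using $m_u^2-s_u=\beta^2(m_{u-1}^2-s_{u-1})+2\beta\chi_um_{u-1}+\chi_u^2-\chi_u$, we get
$$\mathbb E^+S_{t-1}\approx\gamma^2\big[(m_{t-1}^2-s_{t-1})\rho-h\beta v_{t-1}(CP+PC)\big].$$
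The third recursion then gives
$$\mathbb E^+Y_t\approx\gamma^2\big[(m_tm_{t-1}-\beta s_{t-1})\rho-hv_tCP-h\beta^2v_{t-1}PC\big].$$
Apply (10) and average over $\chi$:
$$n\,(I-P)\,\mathbb E_0[\xi_t]\,P\approx(I-P)(b\rho-\tilde b\omega C)P=b\,(I-P)\Psi P.\tag{11}$$
Similarly, $\mathbb E^+K'_t\approx m_tRC-h\beta\gamma^2w_{t-1}P$. In stationarity, $\mathbb Em_t=N/(1-\beta)$ and $\mathbb E(s_t+2\beta w_{t-1})=N/(1-\beta)^2$. Hence (9) gives
$$n\,\mathbb E_0[R_t-R_{t-1}]\approx N\,\mathcal B_\omega(R,P).\tag{12}$$

**Step 3: second moments.** Let $\bar M_u=\gamma\sum_{t_0<j\le u}\beta^{u-j}\sqrt{\chi_j}\,W_j$. For $u\ge t_0+\ell/2$, (6) and (10) give $M_u\approx\bar M_u+g_uG$ in Frobenius norm, with a scalar $g_u=O_*(1)$. The $W_j$ in this sum are independent of $G$, so $G\bar M_u^\top=O_*(1)$. For two such times,
$$M_uM_{u'}^\top=\bar M_u\bar M_{u'}^\top+O_*(1).\tag{13}$$
Under $\mathbb E^+$, the entries of $\bar M$ are independent Gaussian processes. Up to negligible errors, their covariance at times $u'\le u$ is $\gamma^2\beta^{u-u'}s_{u'}$. Wick's formula and (10) give, in any $\mathcal F_{t_0}$-measurable orthonormal basis,
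$$n\,\mathbb E^+[(\xi_t)_{ij}(\xi_u)_{i'j'}]\approx\beta^{2(t-u)-2}\frac{s_u}{s_{t-1}}\,\delta_{ii'}\delta_{jj'}+g_{t,u}\,\delta_{ij'}\delta_{ji'},\tag{14}$$
for a scalar $g_{t,u}$ whose value will not matter.

Formula (14) also holds in the first half of the window, with $g_{t,u}=0$. There (7) gives $\mathbb E[Y_t\mid\mathcal F_u^+]=O_*(1)$, so both sides are $\approx0$.

**Step 4: the generator.** Use blocks adapted to $P$, and write the range of $P_u$ as the graph of $\Gamma_u\in\mathbb R^{(r-k)\times k}$. Then $\Gamma_{t_0}=0$ and
$$\Gamma_u=\big(\xi_u^{21}+(I+\xi_u^{22})\Gamma_{u-1}\big)\big(I+\xi_u^{11}+\xi_u^{12}\Gamma_{u-1}\big)^{-1}.$$
Hence $\Gamma_{t-1}=\sum_{t_0<u<t}\xi_u^{21}+O_*(n^{-1})$ and
$$\Gamma_t-\Gamma_{t-1}=\xi_t^{21}-\xi_t^{21}\xi_t^{11}+\xi_t^{22}\Gamma_{t-1}-\Gamma_{t-1}\xi_t^{11}+O_*(n^{-3/2}).$$
Each of the three products pairs a diagonal block with an off-diagonal block. By (14), its mean is $O_*(n^{-3/2})$.

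For smooth $\phi$, put $\phi_u=\phi(R_u,P_u)$. Taylor's formula at $(R,\Gamma=0)$ shows that, up to $O_*(n^{-3/2})$, $\mathbb E_0[\phi_t-\phi_{t-1}]$ equals
$$\mathbb E_0\Big[\partial_R\phi[R_t-R_{t-1}]+\partial_\Gamma\phi[\xi_t^{21}]+\tfrac12\partial_\Gamma^2\phi[\xi_t^{21},\xi_t^{21}]+\sum_{t_0<u<t}\partial_\Gamma^2\phi[\xi_u^{21},\xi_t^{21}]\Big].$$
The term $g_{t,u}$ does not couple two entries of the $21$ block. The metric is Euclidean up to $O(|\Gamma|^2)$, so the trace of $\partial_\Gamma^2\phi$ is $\Delta\phi$. Also $\nabla\operatorname{tr}(P\Psi)=2\Psi^{21}$. Equations (11), (12) and (14) now give
$$n\,\mathbb E_0[\phi_t-\phi_{t-1}]\approx N\,\mathcal L\phi(R,P).\tag{15}$$

**Step 5: convergence.** Set $\tilde\phi_u=\mathbb E[\phi_{u+\ell-1}\mid\mathcal F_u]$ for $u\ge3\ell$. By Step 1 and (15), both
$$\tilde\phi_u-\phi_u\qquad\text{and}\qquad \tfrac nN\,\mathbb E[\tilde\phi_{u+1}-\tilde\phi_u\mid\mathcal F_u]-\mathcal L\phi(R_u,P_u)$$
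are $O_*(n^{-1/2})$. So are their maxima over $O(n)$ steps, since all moments are controlled.

We use the perturbed test function criterion (Ethier and Kurtz, 1986, Theorems 3.9.1 and 3.9.4, and Section 4.8). On a compact state space, if these two maxima tend to zero in $L^2$ for every smooth $\phi$, then the processes are tight and every limit solves the martingale problem for $\mathcal L$. That problem is well posed, because its coefficients are smooth in the state and continuous in time.

It remains to identify the initial law. With probability tending to one, $\min_{u\le3\ell}\chi_u\ge n^{-1/4}$. The first $3\ell$ steps therefore change $R$ and $P$ by $o(1)$ in probability. Given $M_1$, the range of $P_1$ is distributed as the span of $k$ independent $\mathcal N(0,M_1M_1^\top)$ vectors. Since $M_1M_1^\top/(n\sigma_1)\to I$, its law tends to the uniform law. ∎

### Proof of Lemma 4.2

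The variables $m_0,s_0,w_0$ are positive combinations of independent chi-square variables, with relative variance $O((1-\beta)/N)$. Divided by their means, they tend to one in every $L^p$.

Let $j=\lfloor1/(1-\beta)\rfloor$. Then $s_0$ dominates $e^{-2}\chi^2_{Nj}$, while $\mathbb Es_0\le2Nj$. Thus $\mathbb Es_0/s_0$ also tends to one in every $L^p$. By Hölder's inequality we may replace these variables by their means in each term of the series for $a,b,\tilde b$, uniformly over the terms. This gives
$$a\sim\frac1{\beta^2}+\frac2{1-\beta^2},\qquad b\sim\frac{N(1+\beta)}{\beta(1-\beta)},\qquad\tilde b\sim\frac N{\beta(1-\beta^2)},$$
which proves the first claim.

In both regimes $a/N\to\infty$, while $\kappa$ and $\zeta$ converge. We apply the averaging argument of Khasminskii (1968). On the compact connected manifold $\mathrm{Gr}$, the elliptic equation
$$\Delta\psi+\kappa\langle\nabla\operatorname{tr}(P\Psi),\nabla\psi\rangle=P-\Pi_\kappa(\Psi)$$
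has a centered solution that is smooth in $(P,\kappa\Psi)$. The total variation of $\Psi(\theta)$ on $[0,T]$ has a deterministic bound. Itô's formula for $\psi$ and Doob's inequality give
$$\mathbb E\sup_{\theta\le T}\Big\|\int_0^\theta\big(P-\Pi_\kappa(\Psi)\big)\Big\|^2=O(N/a).$$
The drift $\mathcal B_\omega$ is linear in $P$, with coefficients of bounded variation. Integration by parts and Grönwall's inequality yield (3). ∎

## Appendix B. Convergence Analysis

**Lemma B.1.** *Let $\Psi$ have orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Then $\Pi_\kappa(\Psi)=\sum_i\pi_iu_iu_i^\top$, with $0\le\pi_i\le1$ and $\sum_i\pi_i=k$. Moreover,*
$$\pi_j\ge\frac k{r+2\kappa(\lambda_1-\lambda_j)},\qquad \sum_{i>k}\pi_i(\lambda_k-\lambda_i)\le\frac{2kr}\kappa .$$

*Proof.* Work in the basis $(u_i)$. Invariance under sign changes makes the mean diagonal. An infinitesimal rotation in the $(i,j)$ plane changes $P_{ij}$ by $P_{jj}-P_{ii}$ and changes $\operatorname{tr}(P\Psi)$ by $2(\lambda_i-\lambda_j)P_{ij}$. Integration by parts gives
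$$\pi_i-\pi_j=2\kappa(\lambda_i-\lambda_j)\,\mathbb EP_{ij}^2.$$
Sum over $i$ and use $\sum_iP_{ij}^2=P_{jj}$. This yields $k-r\pi_j\le2\kappa(\lambda_1-\lambda_j)\pi_j$, the first bound.

For the second, consider the deficit
$$\mathcal D(P)=\sum_{i\le k}\lambda_i-\operatorname{tr}(P\Psi)=\sum_{i\le k}(\lambda_i-\lambda_k)(1-P_{ii})+\sum_{i>k}(\lambda_k-\lambda_i)P_{ii}.$$
Use exponential coordinates $\Theta\in\mathbb R^{(r-k)\times k}$, with $\|\Theta\|_{\rm op}<\pi/2$, about $\operatorname{span}(u_1,\dots,u_k)$. They cover $\mathrm{Gr}$ up to a null set, and
$$I-P^{11}=\sin^2\sqrt{\Theta^\top\Theta},\qquad P^{22}=\sin^2\sqrt{\Theta\Theta^\top}.$$
Since $\sin^2(x/2)\le\frac12\sin^2x$ on $[0,\pi/2]$, we have $\mathcal D(\Theta/2)\le\mathcal D(\Theta)/2$. The Grassmannian has nonnegative curvature, so Bishop's comparison theorem makes the volume density nonincreasing along rays. Restricting to half-size coordinates and rescaling gives
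$$\int e^{-\kappa\mathcal D}\ge2^{-k(r-k)}\int e^{-\kappa\mathcal D/2}.$$
Thus $\mathbb Ee^{\kappa\mathcal D/2}\le2^{k(r-k)}$, and Jensen's inequality gives $\mathbb E\mathcal D\le2kr/\kappa$. ∎

### Proof of Theorem 4.3

The vector field in (3) is smooth on $\{R\succeq0,\ R\ne0\}$ and homogeneous of degree one. As $T_0\to0$, its solutions converge uniformly on bounded intervals to those of the field averaged over one period. This is first-order periodic averaging (Sanders et al., 2007, Chapter 2). Under (4), $\log(\Omega/\omega)$ is uniform on $[0,L]$ if $\alpha=1$, and has density $2x/L^2$ if $\alpha=\frac12$.

By Theorem 4.1 and Lemma 4.2, it suffices to prove $f(\theta_\varepsilon)\le\varepsilon f(0)/2$ for this averaged equation. Put $\omega_0=\Omega e^{-L}$. At a given $\omega$, equation (3) gives
$$\frac{(\gamma^2)'}{\gamma^2}=\operatorname{tr}\Pi\big[(\rho-\omega C)^2-\rho^2\big],\qquad\frac{(2f)'}{\gamma^2}=\omega\operatorname{tr}\Pi(\omega C-2\rho).\tag{16}$$

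**Part (a).** Here $\Psi=\rho-\omega C$. Let
$$F=\gamma^2+2c_*f,\qquad \delta=\frac1{16r^2},\qquad y=\omega c_*\le\delta.$$
Fix $R$, and let $J(\omega)$ be the value of $F'/\gamma^2$ at step size $\omega$. In the notation of Lemma B.1, put $p_i=u_i^\top\rho u_i$ and $x_i=\omega u_i^\top Cu_i=p_i-\lambda_i$. Since $u_i^\top\rho^2u_i\ge p_i^2$, (16) gives
$$J\le\sum_i\pi_i\big[\lambda_i^2-p_i^2-y(p_i+\lambda_i)\big]=-\sum_i\pi_i(x_i+y)(p_i+\lambda_i).$$

If $\lambda_i\ge0$, the bracket is at most $-2(x_i+y)\lambda_i\le0$. Of these terms we keep only $i=1$, for which $\pi_1\ge k/r$.

If $\lambda_i<0$, set $z_i=(|\lambda_i|-y)_+$. The bracket is at most
$$(y+z_i)^2+y(y+z_i)\le4y^2+3z_i^2.$$
Because $\Psi\succeq-\omega C$, we have $\lambda_k\ge-y$ and $z_i\le\min\{\omega c_r,(\lambda_k-\lambda_i)_+\}$. Lemma B.1 bounds $\sum\pi_iz_i^2$ by $2kr\omega c_r/\kappa$. With $\kappa\ge48r^3c_r/c_*$, we obtain
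$$J\le-\frac{2k}r(x_1+y)\lambda_1^++4ky^2+\frac{ky}{8r^2}.\tag{17}$$

Integrate against $d\omega/\omega$ on $[\omega_0,\Omega]$. The last two terms contribute at most $2k\delta^2+k\delta/(8r^2)=k\delta/(4r^2)$.

The function $\lambda_1(\omega)$ is convex and decreasing, with $d\lambda_1/d\log\omega=-x_1$ almost everywhere. Let $\Lambda_0\ge\Lambda_1$ be the values of $\lambda_1^+$ at $\omega_0$ and $\Omega$. Since $\operatorname{tr}\rho=1$ and $\omega_0c_r=\delta/2$, we have $\Lambda_0\ge1/(2r)$. Therefore
$$\int2(x_1+y)\lambda_1^+\,\frac{d\omega}\omega\ge\Lambda_0^2-\Lambda_1^2+\delta\Lambda_1\ge\min\{\Lambda_0^2,\delta\Lambda_0\}\ge\frac\delta{2r}.$$
The middle inequality uses concavity in $\Lambda_1\in[0,\Lambda_0]$.

Thus $\int J\,d\omega/\omega\le-k\delta/(4r^2)$, and the averaged equation satisfies $F'\le-k\gamma^2/(64r^4L)$. From $2c_1f\le\gamma^2\le2c_rf$ we get $F\le2\gamma^2c_*/c_1$ and $2c_*f\le F\le4c_rf$. Hence
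$$f(\theta)\le f(0)\exp\Big(L-\frac{kc_1\theta}{128r^4Lc_*}\Big),$$
which proves (a).

**Part (b).** In a common eigenbasis of $C$ and $R(0)$, the solution stays diagonal by Lemma B.1. Now index by the eigenvalues of $C$ and put
$$p_i=\rho_{ii},\quad x_i=\omega c_i,\quad\mu_i=p_i-\tfrac14x_i,\quad z=\frac\omega\Omega,\quad\delta=\frac1{32r^4},\quad F=\gamma^2+\frac{2f}\Omega.$$
The $\mu_i$ are the eigenvalues of $\Psi$. By (16), $J=F'/\gamma^2=\sum_i\Pi_{ii}(x_i+z)(x_i-2p_i)$.

First replace $\Pi_{ii}$ by the indicator of the set $S(\omega)$ of the $k$ largest $\mu_i$, breaking ties by index. Call the result $J_\infty$, and define
$$\Phi(\omega)=2\sum_{i\in S(\omega)}(x_i+z)\mu_i .$$
Between changes of $S$ we have $J_\infty=-d\Phi/d\log\omega$. Integration by parts gives
$$\int_{\omega_0}^\Omega J_\infty\log\frac1z\,\frac{d\omega}\omega=L\,\Phi(\omega_0)-\int_{\omega_0}^\Omega\Phi\,\frac{d\omega}\omega+\sum_{\text{jumps}}(\text{jump of }\Phi)\log\frac1z.\tag{18}$$

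The $k$ flattest rows have $\mu_i\ge-\omega c_k/4=-\delta z/4$, so every selected row satisfies this bound too. A selected row with $\mu_i<0$ also has $x_i=4(p_i-\mu_i)\le5$. We estimate the three terms of (18) in turn.

*Boundary term.* Since $\sum p_i=1$ and $Le^{-L}\le e^{-L/2}$,
$$L\,\Phi(\omega_0)\le4Le^{-L}c_r/c_k\le\frac1{16r^2}.$$

*Integral.* Let $\lambda_1=\max_i\mu_i$, and let $x_{\rm top}$ be the value of $x_i$ at a maximizer. Then $\Phi\ge2(x_{\rm top}+z)\lambda_1^+-3k\delta z$, and $d\lambda_1/d\log\omega=-x_{\rm top}/4$ almost everywhere. Define $\Lambda_0,\Lambda_1\in[0,1]$ as in part (a). Again $\Lambda_0\ge1/(2r)$, so
$$\int\Phi\,\frac{d\omega}\omega\ge4(\Lambda_0^2-\Lambda_1^2)+\Lambda_1-3k\delta\ge\frac1{4r^2}-3k\delta .$$

*Jumps.* Each change of $S$ consists of swaps in which a row $i$ is replaced by a flatter row $j$ at a common level $\mu$. Two lines cross at most once, so there are at most $r^2/2$ swaps. A swap changes $\Phi$ by $2\mu(x_j-x_i)$. This is nonpositive if $\mu\ge0$ and at most $5\delta z/2$ otherwise. Since $z\log(1/z)\le1/e$, the sum in (18) is at most $r^2\delta/2$.

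As $3k\delta+r^2\delta/2\le1/(16r^2)$, expression (18) is at most $-1/(8r^2)$.

We now return to finite $\kappa=2N$. Suppose $\kappa\to\infty$ and the probability vectors $p^{(\kappa)}$ converge to $p$. For all but finitely many $\omega$, ties among the limiting $\mu_i$ occur only between rows with identical $(p_i,c_i)$. At these $\omega$, the bound $\mathbb E\mathcal D\le2kr/\kappa$ gives $J\to J_\infty$. Dominated convergence and compactness of the simplex then give a threshold $N_0(C,k)$. For $N\ge N_0$, the left side of (18), with $J$ in place of $J_\infty$, is at most $-1/(16r^2)$ for every $p$.

The averaged equation therefore has $F'\le-\gamma^2/(8r^2L^2)$. Finally, $F\le33r^4\gamma^2c_k/c_1$ and $2f\le\Omega F\le2e^Lf$. Hence
$$f(\theta)\le f(0)\exp\Big(L-\frac{c_1\theta}{264r^6L^2c_k}\Big),$$
which proves (b). ∎

## Appendix C. Proofs of the Lower Bounds

### Proof of Theorem 5.1

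Let $Q_t$ be the top-$k$ eigenprojector of $M_tM_t^\top$, so that $\operatorname{msign}_k(M_t)=Q_t(M_tM_t^\top)^{-1/2}M_t$. Localize as in Step 0, around the solution of (5). The size estimates for $M,K,S$, equations (8) and (9) with $Q_t$ in place of $P_t$, the first two estimates in (10), and (13) all hold with the same proofs. The difference is that $Q_t$ does not move slowly.

Expanding the first recursion in (7) over the window gives
$$K_t'\approx m_tRC+\Xi_t-h\gamma^2\sum_{1\le j\le\ell/2}\beta^js_{t-j}Q_{t-j},$$
where
$$\Xi_t=\gamma\sum_{t_0<u\le t}\beta^{t-u}\sqrt{\chi_u}\,\big(XW_u^\top-\langle W_u,G\rangle RC/\gamma^2\big).$$
The matrix $\Xi_t$ is centered under $\mathbb E^+$ and bounded in $L^2$. It involves only the components of the $W_u$ along an $r$-dimensional subspace of $\mathbb R^n$ containing the rows of $X$.

Delete those components from $\bar M_u$ to obtain $\hat M_u$, and let $\hat Q_u$ be the top-$k$ eigenprojector of $\hat M_u\hat M_u^\top$. In the second half of the window, (13) gives $M_uM_u^\top=\hat M_u\hat M_u^\top+O_*(1)$.

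Condition on $\chi$, and fix finitely many lags. After centering and division by $\sqrt n$, the matrices $\hat M_u\hat M_u^\top$ converge jointly to Gaussian matrices by the central limit theorem. Each limit is a multiple of a GOE matrix and has simple spectrum almost surely. The eigengaps are thus of order $\sqrt n$ in probability, and the Davis–Kahan inequality gives $Q_u-\hat Q_u\to0$ in every $L^p$, uniformly in $u$. The pairs $(s_u,\hat Q_u)$ converge in law to a stationary sequence $(s_u,Q^\infty_u)$ that does not depend on the state at $t_0$.

Under $\mathbb E^+$, the $\hat Q_u$ are independent of $\Xi_t$, and their joint law is invariant under orthogonal conjugation. Hence $\mathbb E^+\hat Q_t=qI$, and each $\mathbb E^+[\hat Q_t\hat Q_u]$ is a multiple of $I$. Substituting in (9) shows that $(n/N)\,\mathbb E_0[R_t-R_{t-1}]$ differs from the right side of (5) by $o(1)$ in $L^1$, uniformly in $t$, with
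$$d=\frac{(1-\beta)^2}{Nr}\sum_{j\in\mathbb Z}\beta^{|j|}\,\mathbb E\big[s_{\min(0,j)}\operatorname{tr}(Q_0^\infty Q_j^\infty)\big].$$
The partial sums of $R_t-R_{t-1}-\mathbb E[R_t-R_{t-1}\mid\mathcal F_{t-\ell}]$ split into $\ell$ martingales with increments $O_*(n^{-1})$. Their maximum is $O_*(n^{-1/2})$. Grönwall's inequality proves convergence to (5).

To bound $d$, write
$$\operatorname{tr}(Q_u^\infty Q_j^\infty)=rq^2+\langle Q_u^\infty-qI,\,Q_j^\infty-qI\rangle.$$
The first term contributes exactly $q^2$. For each realization of $\chi$, the kernel $\beta^{|u-j|}s_{\min(u,j)}$ is a covariance kernel. Therefore
$$\sum_{1\le u,j\le t}\beta^{|u-j|}s_{\min(u,j)}\langle Q_u^\infty-qI,\,Q_j^\infty-qI\rangle\ge0.$$
Take expectations, divide by $t$ and let $t\to\infty$. By stationarity the second term contributes a nonnegative amount, so $d\ge q^2$.

Finally, work in an eigenbasis of $C$ and put $x=q\omega c_r$. Since $\gamma^2\ge c_r^2R_{rr}$, equation (5) gives
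$$(\log R_{rr})'\ge x^2-2x\ge2x-4,\qquad(\log R_{11})'\ge-2xc_1/c_r .$$
Hence $\big(\log R_{11}+\frac{c_1}{c_r}\log R_{rr}\big)'\ge-4c_1/c_r$. At least one of $R_{11}$ and $R_{rr}$ therefore retains a fraction $e^{-4\theta c_1/c_r}$ of its initial value. Each row initially carries loss $f(0)/r$, which proves the bound. ∎

### Proof of Theorem 5.2

The solution stays diagonal. Put $x_j=\omega c_j$. Since $\gamma^2\ge c_j^2R_{jj}$,
$$(\log R_{jj})'\ge\Pi_{jj}(x_j^2-2x_j)\ge\Pi_{jj}\big(\tfrac12x_j^2-2\big),\qquad(\log R_{11})'\ge-2\omega c_1 .$$

We bound $\sum_j\Pi_{jj}x_j^2$ from below in two ways. The weights lie in $[0,1]$ and sum to $k$, so the sum is at least $x_k^2\ge(x_k-1)/3$.

Also, $\lambda_1(\Psi)-\Psi_{rr}\le1+x_r$. Lemma B.1 and $\kappa\ge r$ give $\Pi_{rr}\ge1/(3\kappa(1+x_r))$, so the sum is at least $(x_r-1)/(3\kappa)$.

Together these show $\sum_j\Pi_{jj}x_j^2\ge(\omega\bar c-1)/3$, and hence $(\log\det R)'\ge\omega\bar c/6-3k$. It follows that
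$$\Big(\log R_{11}+\frac{12c_1}{\bar c}\sum_j\log R_{jj}\Big)'\ge-\frac{36kc_1}{\bar c}.$$
The weights on the left are positive and sum to at least one. Some $R_{jj}$ therefore retains a fraction $e^{-36k\theta c_1/\bar c}$ of its initial value, and that row initially carries loss $f(0)/r$. ∎
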